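# Exponential stalling of the exterior simplex type algorithm for the minimum cost network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Network Exterior Point Simplex Algorithm (NEPSA) of Paparrizos, Samaras and Sifaleras was proved finite for non degenerate problems. Its authors left open whether it cycles or stalls when ties are broken by minimum index. We show that it never cycles, but that it can stall for $(2+\sqrt2)^{n/3-O(\sqrt n)}$ iterations, which is more than $(3/2)^n$ for large $n$. The examples are shortest path problems with $n=3q^2+3$ nodes, nonnegative costs and suitably numbered arcs, solved from the big $M$ tree. This exceeds the growth $2^{n/2}$ of Zadeh's networks. Several improving arcs are needed for the excess: from a tree with only one, the worst case is exactly $3\cdot2^{n/2-1}-2$ iterations for even $n\ge4$. Finally, it is PSPACE-complete to decide whether an arc belongs to the tree that NEPSA returns from a given starting tree.

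*Key words:* Minimum Cost Network Flow Problem, Exterior Point Algorithm, Dual Network Simplex Algorithm, Stalling, Lower Bounds.

## 1 Introduction

Simplex type algorithms for the Minimum Cost Network Flow Problem (MCNFP) often perform degenerate iterations, which change the basis tree but not the flow. A sequence of consecutive degenerate iterations is called a *stall*. A rule that prevents cycling, such as that of Bland [2], need not prevent long stalls.

Paparrizos, Samaras and Sifaleras [8] introduced NEPSA for the uncapacitated MCNFP; related algorithms are surveyed in [9]. NEPSA combines all the improving arcs into one direction, and its basic flow may become infeasible. Finiteness is proved in [8] under non degeneracy. The implementation described there breaks ties by minimum index. Neither cycling nor stalling was observed, and the question whether they can occur was left open.

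Cunningham [3] gave exponential stalls for the primal network simplex algorithm. Friedmann, Hansen and Zwick [6] proved subexponential lower bounds for randomized primal rules on shortest path problems. For an exterior point assignment algorithm the worst case is quadratic [7]. The work closest to ours is that of Zadeh [10], whose networks with $n$ nodes force on the order of $2^{n/2}$ iterations in several classical algorithms. We know of no earlier example with a larger base for dual simplex pivots on uncapacitated networks.

Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [5] showed that predicting a simplex path can be PSPACE-complete for general linear programs. For the network simplex and successive shortest path algorithms, Disser and Skutella [4] proved NP-hardness.

In this paper both parts of the question in [8] are answered. The minimum index rule never cycles (Theorem 1). Our main result is that it can stall for $(1.505\ldots)^{n-O(\sqrt n)}$ iterations, starting from the big $M$ tree with a total supply of one unit (Theorem 6). The numbering of the arcs, artificial ones included, is part of the example. The same bound holds for the dual network simplex algorithm with Bland's rule. With a single improving arc, the base $\sqrt2$ cannot be exceeded (Theorems 3 and 4). Moreover, one stall from a prescribed tree can carry out an arbitrary polynomial space computation (Theorem 8).

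The idea behind the main result is the following. A construction of Zadeh's type spends two nodes on each doubling of the run. In ours, one of the two is needed only during the first half of the doubled run. During the second half it can serve another doubling, on a much smaller scale of costs.

Section 2 fixes the notation, and Section 3 describes the networks. The bounds are proved in Section 4 and the completeness result in Section 5. Section 6 lists the questions that remain.

## 2 Notations and definitions

Let $G=(N,A)$ be a directed network with $n$ nodes, costs $c_{ij}$ and supplies $b_i$ of sum zero. The MCNFP asks for a flow $x\ge0$ of minimum cost with net outflow $b_i$ at each node $i$.

A spanning tree $T$ determines a basic flow $x$. It also determines potentials $p$, up to a constant, for which the reduced costs
$$s_{ij}=c_{ij}+p_i-p_j$$
vanish on $T$. (In [8] the vector $-p$ is used.) An arc is *tight* if $s_{ij}=0$ and *slack* if $s_{ij}>0$. The tree is *feasible* if $x\ge0$ and *dual feasible* if $s\ge0$. Deleting $(k,l)\in T$ leaves a component $T^+$ containing $k$ and a component $T^-$ containing $l$. To *raise* $T^+$ is to increase all its potentials by the same amount.

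NEPSA starts from a feasible tree. The *improving* arcs, those with $s_{ij}<0$, form the set $P$ and receive weights $\lambda_{ij}>0$. The implementation in [8] takes $\lambda=1$. The other nonbasic arcs form the set $Q$. Let $d$ be the circulation that equals $\lambda$ on $P$ and zero on $Q$. For $(k,l)\in T$,
$$d_{kl}=\lambda(\text{arcs of }P\text{ from }T^-\text{ to }T^+)-\lambda(\text{arcs of }P\text{ from }T^+\text{ to }T^-).\tag{1}$$
An iteration consists of three steps.

*Step 1.* If $P=\emptyset$, stop with an optimal tree. Otherwise, if $d\ge0$, stop: the problem is unbounded.

*Step 2.* The leaving arc $(k,l)$ attains $\alpha=\min\{x_e/(-d_e):e\in T,\ d_e<0\}$.

*Step 3.* Let $\theta_1$ be the minimum of $-s_e$ over the arcs of $P$ from $T^+$ to $T^-$. Let $\theta_2$ be the minimum of $s_e$ over the arcs of $Q$ from $T^-$ to $T^+$. If $\theta_1\le\theta_2$, an arc attaining $\theta_1$ enters (*type A*). Otherwise an arc attaining $\theta_2$ enters (*type B*). The leaving arc joins $Q$.

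Thus $T^+$ is raised by $\theta=\min\{\theta_1,\theta_2\}$. Throughout the run, $s\le0$ on $P$ and $s\ge0$ on $Q$. Unless stated otherwise, ties between arcs are broken by minimum index.

The *big $M$ tree* joins every node $i$ to an artificial node $0$ by an arc of large cost $M$. This arc is $(i,0)$ if $b_i\ge0$ and $(0,i)$ otherwise. For the opposite convention at $b_i=0$, reverse all arcs and negate all supplies in our example.

Our stalls follow a simpler procedure, which we call the *rooted method*. It is given a dual feasible tree, a root and a set of *targets*. A tree arc is *eligible* if its side $T^+$ contains a target but not the root. In each pivot the eligible arc of minimum index leaves. Then $T^+$ is raised until some arc from $T^-$ to $T^+$ is tight, and that arc enters. The method stops when no arc is eligible. It is the dual network simplex algorithm with Bland's rule, applied to sending one unit from the root to each target.

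## 3 Description of the networks

### *3.1 Sliders and riders*

The network $H$ has *sliders* $u_0,\dots,u_K$ and a set $\Gamma$ of further nodes, the *riders*. Each *level* $j=1,\dots,K$ is either *ordinary*, with a set $B_j\subseteq\Gamma$, or a *separator*, with $B_j=\emptyset$. Level 1 is a separator, and we require:
$$\text{if } i<j \text{ and } B_i\cap B_j\ne\emptyset,\text{ then some level between } i \text{ and } j \text{ is a separator.}\tag{2}$$
The arcs are listed in Table 1, where $L_j=4^j$. They are numbered by increasing level, in any order within a level.

| Level | Arc | Cost |
|---|---|---|
| $0$ | $(g,u_0)$ for $g\in\Gamma$ | $0$ |
| $j$ | *lower stop* $(u_j,u_{j-1})$ | $0$ |
| $j$ ordinary | *upper stop* $(u_{j-1},u_j)$ | $2L_j$ |
| $j$ separator | *upper stop* $(u_0,u_j)$ | $2L_j$ |
| $j$ | $(g,u_j)$ for $g\in B_j$ | $L_j$ |

Table 1. The arcs of $H$

For $F\subseteq\Gamma$, let $H(j,F)$ be the subnetwork induced by $u_0,\dots,u_j$ and $F$. Its root is $u_j$ and its targets are its sliders. Its *top tree* consists of all its upper stops and, for each rider, the arc of highest level at that rider.

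A set $I\subseteq\{1,\dots,j\}$ is *legal* for $(j,F)$ if every $B_i$ with $i\in I$ contains a rider of $F$ that lies in no $B_{i'}$ with $i'\in I$ and $i'>i$. Let $\nu(j,F)$ be the number of legal sets. Then $\nu(0,F)=1$ and
$$\nu(j,F)=\begin{cases}\nu(j-1,F)+\nu(j-1,F\setminus B_j),&F\cap B_j\ne\emptyset,\\ \nu(j-1,F),&F\cap B_j=\emptyset.\end{cases}\tag{3}$$

### *3.2 Choice of the sets*

Let $\Gamma$ consist of $q$ rows of $q$ riders. The ordinary levels form $q$ groups, each with a separator directly below it. The highest group has one level for each singleton of $\Gamma$. For $i=2,\dots,q$, the $i$th group from the top has one level for each row, whose set consists of the first $i$ riders of that row. The sets within a group are disjoint, so (2) holds. There are $K=2q^2$ levels.

Legality is decided separately in each row. Consider the legal choices among the sets contained in the first $i$ riders of one row. Suppose that $e_i$ of these choices cover all $i$ riders and $m_i$ do not. Then $e_1=m_1=1$.

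After deciding on the next singleton, $e_i$ choices cover the first $i+1$ riders and $e_i+2m_i$ do not. The prefix of length $i+1$ can be added exactly to the latter. Hence
$$e_{i+1}=2e_i+2m_i,\qquad m_{i+1}=e_i+2m_i.$$
The totals $\mu_i=e_i+m_i$ are $2,7,24,82,\dots$ and satisfy $\mu_{i+1}=4\mu_i-2\mu_{i-1}$. By induction, $\mu_{i+1}/\mu_i\ge2+\sqrt2$. Therefore
$$\nu(K,\Gamma)=\mu_q^{\,q}\ge2^q(2+\sqrt2)^{q^2-q}.\tag{4}$$

### *3.3 The doubling network*

The following is a variant of Zadeh's construction [10]; see also [4]. The numbering of the arcs takes the place of large supplies.

Let $C_0$ be a network with a dual feasible tree and two terminals $r_0,t_0$. Assume that it contains arcs $(t_0,r_0)$ of cost $0$ and $(r_0,t_0)$ of cost $D_0>0$, and put $D_i=3^iD_0$.

To obtain $C_{i+1}$ from $C_i$, add two nodes $r_{i+1},t_{i+1}$. Give each new node $v$ the arcs $(r_i,v)$ and $(v,t_i)$ of cost $D_i$, numbered after all earlier arcs. Add $(r_i,r_{i+1})$ and $(t_{i+1},t_i)$ to the starting tree.

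A *forward stroke* of $C_i$ is a run of the rooted method with root $r_i$ and single target $t_i$. In a *backward stroke* the two roles are exchanged.

## 4 Proofs of the bounds

We begin with cycling. The argument adapts that of Bland [2].

**Theorem 1** *NEPSA with the minimum index rule is finite on every problem.*

**Proof** We first show that $\alpha$ never decreases. Suppose that $x+\alpha_0d\ge0$, as holds initially with $\alpha_0=0$. Then Step 2 gives $\alpha\ge\alpha_0$, and $y=x+\alpha d$ is nonnegative and zero on the leaving arc. The flow $y$ equals $\alpha\lambda$ on the new $P$ and zero on the new $Q$. So $y=x+\alpha d$ also holds for the new $x$ and $d$, and the argument repeats.

Now suppose that NEPSA cycles. Along the cycle $P$, $\alpha$ and $y$ are constant. By (1), each iteration increases $\sum_{e\in P}\lambda_es_e$ by $-d_{kl}\theta$. Hence $\theta=0$ and $s$ is constant. Call an arc *active* if it enters and leaves during the cycle. Active arcs have $y_e=s_e=0$.

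Let $f$ be the active arc of largest index, and let $d$ be the direction at an iteration where $f$ leaves. Every active arc with $d_e<0$ attains the minimum ratio. So $d_e\ge0$ for all active $e\ne f$.

Consider the cut $(T^+,T^-)$ at an iteration where $f$ enters. No other active arc goes from $T^-$ to $T^+$, since it would have been preferred to $f$. We compute the net flow of the above $d$ from $T^+$ to $T^-$. The arcs of $P$ contribute a positive amount, by (1) applied to this iteration. The arc $f$ contributes $-d_f>0$, and the other active arcs contribute nonnegative amounts. All remaining arcs of the cut stay in $Q$ and contribute zero. This is impossible for a circulation. □

The upper bounds rest on a counting statement that involves no costs.

**Theorem 2** *Consider a sequence of spanning trees and a node $r$. Suppose that each step deletes an arc with $r\in T^-$ and inserts an arc from $T^-$ to $T^+$. Then at most $2^k-1$ steps have $|T^-|\le k$. In particular, the rooted method is finite however ties are broken.*

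**Proof** We prove the following by induction on $k$. If a subtree $R$ containing $r$ belongs to every tree of such a sequence, then at most $2^k-1$ steps have $|T^-|<|R|+k$. Here $|R|$ counts nodes, and the theorem is the case $R=\{r\}$.

At every step $R\subseteq T^-$, which settles $k=0$. It also shows that no arc with its head in $R$ is inserted and no arc with its tail in $R$ is deleted. We may assume that $R$ is not spanning.

Split the sequence just before the first tree that has an arc going out of $R$; one part may be empty. That arc belongs to every tree of the second part. The last tree of the first part has an arc coming into $R$, and this arc belongs to every tree of the first part. In each part, therefore, $R$ can be enlarged by one node. The induction hypothesis gives at most $2(2^{k-1}-1)+1$ steps. □

**Theorem 3** *Let ties be broken arbitrarily. If the improving arcs of the starting tree have a common head, NEPSA performs at most $|P|(2^{n-1}-1)$ iterations. If there is one improving arc, it performs at most $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil-1}-2$ iterations.*

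**Proof** Let $r$ be the common head. By (1), $r\in T^-$ at every iteration. Cut the run after each type A iteration, which gives at most $|P|$ parts. Theorem 2 applies to each part if the arc entering in its type A iteration is regarded as reversed. Taking $k=n-1$ gives the first bound.

If $P=\{(t,r)\}$, then also $t\in T^+$ at every iteration. So Theorem 2 applies to $t$ as well, with all arcs reversed. Every iteration has $|T^-|\le\lfloor n/2\rfloor$ or $|T^+|\le\lceil n/2\rceil-1$, and the second bound follows. □

**Theorem 4** *For $k\ge1$, the forward stroke of $C_k$ consists of $2^k$ strokes of $C_0$, alternately forward and backward, and $2^{k+1}-2$ further pivots. For every even $n\ge4$, the minimum index rule attains the second bound of Theorem 3 on a problem with $b=0$.*

**Proof** By induction, dual feasible potentials satisfy $|p_{t_i}-p_{r_i}|\le D_i$. So the reduced costs of the two arcs at a new node of $C_{i+1}$ have sum at least $D_i$. Each new node is therefore always a leaf in $C_{i+1}$.

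Suppose that the root is attached to $r_i$ and the target to $t_i$. The arcs of $C_i$ have priority, so a forward stroke of $C_i$ comes first. Then the two leaf arcs leave one after the other, each being replaced by the other arc at the same leaf. Between these two pivots both leaves have the same neighbour, so no arc of $C_i$ is eligible.

Now the root is attached to $t_i$ and the target to $r_i$, by arcs that are not eligible. A backward stroke of $C_i$ ends the run. The leaves are then placed as required for a stroke of $C_{i+1}$ in the opposite direction. The first assertion follows by induction.

Let $C_0$ have only its two terminals, with $(t_0,r_0)$ basic. Then $C_k$ has $n=2k+2$ nodes. Its stroke has $3\cdot2^k-2$ pivots, and each strictly increases $p_{t_k}-p_{r_k}$. The final value is the distance $\delta$ from $r_k$ to $t_k$.

Add the arc $(t_k,r_k)$ of cost $-\delta$ and put $b=0$. This is the only improving arc, and it creates no negative cycle. All ratios in Step 2 are zero, and the arcs with $d_e<0$ are the eligible ones. So NEPSA follows the stroke. We have $\theta_1>\theta_2$ until the last pivot, at which $(t_k,r_k)$ enters. □

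We turn to the network $H$. The next theorem is the main step.

**Theorem 5** *All nonbasic arcs of the top tree of $H(j,F)$ are slack. From this tree the rooted method performs at least $\nu(j,F)-1$ pivots, however ties for the entering arc are broken.*

**Proof** Call $z(v)=p_v-p_{u_0}$ the *height* of $v$. In the top tree, and in every dual feasible tree, heights are nonnegative and
$$z(u_i)\le2(L_1+\dots+L_i)<L_{i+1}.\tag{5}$$
A level is *up* if its upper stop is basic and *down* if its lower stop is basic. We use three facts.

(a) If level $i$ is up, then $z(u_i)\ge2L_i$, and $z(g)\ge L_i$ for every $g\in F\cap B_i$. By (5), the lower stop of level $i$ is slack, and so are the arcs of level below $i$ at these riders. This proves the first assertion. It also shows that the top tree is the only dual feasible tree with all levels up.

(b) If level $i$ is down, then $z(u_i)<L_i$. All other arcs of level $i$ are therefore slack. In particular, once level $j$ is down it stays down, and the rest of the run is a run on $H(j-1,F)$.

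(c) Every run ends with all levels down. Indeed, each slider can be reached from the root by a directed path, so an entering arc always exists. When no arc is eligible, the tree path from $u_j$ to $u_0$ is directed. Riders have no incoming arcs, so this path contains every lower stop.

We use induction on $j$, the case $j=0$ being trivial. If $j$ is a separator, its upper stop is the only eligible arc of the top tree. It is replaced by the lower stop, and (b) and (3) complete this case.

Let $j$ be ordinary, and let $a$ be the highest separator below $j$. We follow the run through five stages.

- *Stage 1: the first subrun.* While level $j$ is up, the riders of $F\cap B_j$ are leaves attached to $u_j$, by (a). Arcs of lower level have priority. So the method performs the whole run on $H(j-1,F\setminus B_j)$ from its top tree. If $F\cap B_j=\emptyset$, we are done. Assume otherwise.

- *Stage 2: a rider reaches $u_0$.* By (c), all levels below $j$ are now down. The upper stop of level $j$ leaves, with $T^-=\{u_j\}\cup(F\cap B_j)$. The arcs going out of $T^-$ are the lower stop, the arcs $(g,u_0)$ and the arcs $(g,u_i)$ with $0<i<j$. Their reduced costs are $2L_j$, $L_j$ and $L_j+L_i$ respectively. Hence some arc $(g,u_0)$ with $g\in F\cap B_j$ enters.

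- *Stage 3: levels $a,\dots,j-1$ go up.* Follow the run until no arc of level below $j$ is eligible. Meanwhile $(g,u_j)$ stays basic. So does $(g,u_0)$, which points away from the root. Thus $z(u_j)=L_j$, and both stops of level $j$ are slack.

  At the end, the tree path from $u_j$ to $u_{j-1}$ goes first to a rider of $B_j$. From there on it is directed, because it contains no eligible arc of level below $j$. By (2), its next node is a slider $u_i$ with $i<a$. To reach $u_{j-1}$ it must then use the upper stops of all the levels $a,\dots,j-1$.

- *Stage 4: level $j$ goes down.* Let $Z$ consist of $u_a,\dots,u_{j-1}$ and the riders in $F\cap(B_a\cup\dots\cup B_{j-1})$. By (2), none of these riders lies in $B_j$. The upper stop of level $j$ cannot return, because an arc into the root never enters.

  As long as levels $a,\dots,j-1$ are up and level $j$ is not down, (a) shows that $(u_0,u_a)$ is the only tree arc between $Z$ and the other nodes. The upper stops of these levels then point away from the root and cannot leave. By (c), level $j$ eventually goes down, and at that moment they are still basic.

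- *Stage 5: the remaining levels go up.* Continue until no arc of level below $a$ is eligible. By (a) and (b), the only tree arc between $Z\cup\{u_j\}$ and the other nodes is $(u_0,u_a)$. So at the end, for $1\le i<a$, the tree path from $u_0$ to $u_i$ is directed. It begins with an upper stop, and by (a) an upper stop is never followed by a lower stop. It therefore ends with the upper stop of level $i$.

Now level $j$ is down and all lower levels are up. By (a) and (b), the whole run on $H(j-1,F)$ from its top tree follows. The two subruns and the pivot of Stage 2 give at least
$$(\nu(j-1,F\setminus B_j)-1)+1+(\nu(j-1,F)-1)=\nu(j,F)-1$$
pivots. □

**Theorem 6** *For every $q\ge2$ there is a shortest path problem with $n=3q^2+3$ nodes, nonnegative integer costs of $O(n)$ bits and a numbering of the arcs, with the following property. For every $\lambda>0$, NEPSA with the minimum index rule, started from the big $M$ tree, performs at least*
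$$(2+\sqrt2)^{q^2-q}=(2+\sqrt2)^{n/3-O(\sqrt n)}$$
*iterations before its basic flow changes.*

**Proof** Take $H$ with the sets of Section 3.2, and let $T_0$ be its top tree. Replace the costs by the reduced costs of $T_0$. This does not affect the rooted method. The costs are now zero on $T_0$ and positive integers elsewhere.

Add a node $\sigma$ of supply 1 and a node $\rho$ of demand 1. Add the arc $(\sigma,u_K)$ of cost 1 and the arcs $(u_i,\rho)$ of cost 0, for $0\le i\le K$. Let $M$ exceed the sum $S$ of all costs. Number the artificial arcs first, with $(u_0,0)$ last among them. The arcs of $H$ follow in their own order, and then the remaining arcs.

Put $p_0=0$. Initially $p_\rho=M$ and all other original nodes have potential $-M$. Hence $P=\{(u_i,\rho):0\le i\le K\}$. While $P$ is unchanged, $\rho$ is a leaf and each slider has potential at most $S-M$, so
$$\theta_1\ge2M-S>S.$$
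By (1), a tree arc has $d_e<0$ exactly when its side $T^+$ contains a slider but not $\rho$. The arcs $(\sigma,0)$ and $(0,\rho)$ carry one unit each, and all other flows are zero. These two arcs stay basic, and $x$ does not change, as long as some other arc has $d_e<0$.

We first show that NEPSA builds $T_0$ without changing any potential. Suppose that the basic arcs of $H$ form a proper subforest of $T_0$, and that each component is attached to node $0$ by one artificial arc. The leaving arc is then the artificial arc of a component $X$ that contains a slider. We claim that some arc of $T_0$ comes into $X$.

- *1st Case:* $u_0\notin X$. The upper stop of the lowest slider in $X$ is such an arc.
- *2nd Case:* $u_0\in X$. The first time this happens, the leaving arc is $(u_0,0)$. By the numbering, no other component contains a slider, and this remains true afterwards. Every node of $H$ outside $X$ is thus a rider, and its arc of $T_0$ comes into $X$.

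So $\theta_2=0$, an arc of $T_0$ enters, and two components merge. When $T_0$ is complete, its last artificial arc leaves and $(\sigma,u_K)$ enters.

From now on the arcs of ratio zero are exactly the eligible arcs of $H$ with root $u_K$. All candidates for $\theta_2$ lie in $H$, and $\theta_2\le S<\theta_1$. Hence NEPSA performs the whole run of the rooted method on $H(K,\Gamma)$ without changing $x$. Theorem 5 and (4) give the bound. □

The bound for the dual network simplex algorithm does not depend on dual degeneracy. After a sufficiently small generic perturbation of the costs of $H$, the run is a run for the original costs with some choice among tied entering arcs. Theorem 5 covers it, and each pivot then strictly improves the dual objective.

## 5 Predicting the output of NEPSA

We now let $C_0$ perform a computation during its strokes. As in [1] and [5], the reduction iterates a Boolean circuit. The raising in each pivot is viewed as a continuous motion. The next theorem allows $C_0$ to be built in layers.

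**Theorem 7** *Enlarge a network by new nodes and new arcs, where each new arc has a new end and is numbered before all old arcs. Start a stroke between old terminals from a dual feasible tree whose old arcs form a spanning tree of the old network. Assume that, along the stroke of the old network, every directed path of new arcs between distinct old nodes has positive reduced cost.*

*Then the old nodes move as in the old stroke, and the old arcs of the final tree are the same. Whenever a new arc enters, it completes a path of new arcs from an old node in $T^-$ to an old node in $T^+$. The backward arc of minimum index on this path leaves next.*

**Proof** When the old basic arcs span the old network, the tree path between the terminals is old. So the leaving arc is that of the old stroke. It splits the old tree into two parts, one of which is raised.

If a new arc enters, the two parts become joined by a tight path of new arcs. This path is part of the tree path between the terminals. By assumption it has a backward arc. New arcs have priority, so its backward arc of minimum index leaves, and the raising of the same old part resumes.

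By Theorem 2 this happens only finitely often. Then an old arc enters, and it is the one chosen in the old stroke. □

**Theorem 8** *Given a problem with numbered arcs, a feasible starting tree and an arc, it is PSPACE-complete to decide whether the arc belongs to the final tree of NEPSA with the minimum index rule. This holds for shortest path problems with nonnegative costs and one improving arc, on which only the last iteration changes the basic flow.*

**Proof** The run can be simulated in polynomial space and is finite by Theorem 1.

For hardness we use the following problem. Given a circuit $\Phi:\{0,1\}^m\to\{0,1\}^m$ of AND and OR gates, a vector $a$ and an integer $k\ge1$ in unary, decide whether the first bit of $\Phi^{2^{k-1}}(a)$ is 1. This problem is PSPACE-hard. Indeed, let $\Phi$ perform one step of a polynomial space machine and fix its halting configurations. Let the first bit indicate acceptance, and store each bit with its complement to avoid negations.

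*Cells.* Each bit is held in a node $v$, called a *cell*, which has its own *frame* node $f_v$. The cell has a *floor* $(v,f_v)$ of cost 0 and a *ceiling* $(f_v,v)$ of cost 2. Its value is 0 when the floor is basic and 1 when the ceiling is basic. Every ordered pair of distinct cells is joined by a *link* of cost 7.

At rest, all frames have equal potential. The operation $\mathrm{press}(v,w)$ consists of four moves of length 4. They raise, in turn, $f_w$ alone, all frames except $f_v$, $f_v$ alone, and all frames except $f_w$. Thus $\Delta=p_{f_w}-p_{f_v}$ goes from 0 to 8 and back, and any other pair of frames differs by at most 4. Up to a common translation, the motion is the same when played backwards.

*Moving the frames.* Fix a list of presses, preceded by one move of length 4 that raises all frames. Let $D_0$ be the total length of the moves. The desired potential of $f_v$ is a function $\varphi_v$ on $[0,D_0]$ with slopes 0 and 1. It satisfies
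$$\varphi_v(\tau)=\max_\beta\min\{\varphi_v(\beta),\ \varphi_v(\beta)+\tau-\beta\},\tag{6}$$
where $\beta$ ranges over the right ends of its maximal rising intervals. Indeed, each term is at most $\varphi_v(\tau)$, with equality on its own rising interval and on the following flat one.

We build $C_0$ in four layers, each numbered before the preceding ones.

1. Take the terminals with their two arcs as in Section 3.3, with $(t_0,r_0)$ basic. Normalize $p_{r_0}=0$ and put $\tau=p_{t_0}$.
2. For each term of (6), add a node with arcs from $r_0$ and $t_0$ of costs $\varphi_v(\beta)$ and $\varphi_v(\beta)-\beta$.
3. Add each frame $f_v$, with arcs of cost 0 to the nodes of its terms.
4. Add the cells, with the links numbered before the floors and ceilings.

In the starting tree, attach each added node by one arc so that dual feasibility is kept. A cell is attached by its floor or its ceiling, according to its initial value.

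Layers 2 and 3 create no directed path between old nodes. In layer 4, a directed path between distinct frames costs at least 9, while frames differ by at most 8. So Theorem 7 applies to each layer in turn. A node of layer 2 has only incoming arcs in its layer and takes the minimum in (6). A frame has only outgoing arcs in its layer and takes the maximum. Hence $p_{f_v}=\varphi_v(\tau)$. A forward stroke executes the list of presses, and a backward stroke executes it in reverse order.

*Effect of a press.* During $\mathrm{press}(v,w)$ only the link $(v,w)$ can become tight. All events below occur at $\Delta=5$ or $\Delta=7$. These values lie inside moves, where no arc of the first three layers enters.

While $\Delta$ increases, the path in Theorem 7 is $f_v,v,w,f_w$. Its possible backward arcs are the floor of $v$ and the ceiling of $w$. While $\Delta$ decreases, the path is reversed and the link leaves. There are four cases for the values of $(v,w)$.

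- *1st Case:* $(1,0)$. The link is never tight and nothing changes.
- *2nd Case:* $(0,0)$. At $\Delta=7$ the link replaces the floor of $v$. The cell $v$ moves up by one unit within its frame. When $\Delta$ returns to 7, the floor replaces the link. The values are unchanged.
- *3rd Case:* $(1,1)$. The same happens with the ceiling of $w$, the cell $w$ moving down. The values are unchanged.
- *4th Case:* $(0,1)$. The link enters at $\Delta=5$. If the floor of $v$ precedes the ceiling of $w$ in the numbering, that floor leaves. The ceiling of $v$ enters at $\Delta=7$, and the press ends as in the 3rd Case, with values $(1,1)$. Otherwise the ceiling of $w$ leaves. The floor of $w$ enters at $\Delta=7$, and the press ends with values $(0,0)$.

So the press performs $v:=v\vee w$ if the floor of $v$ precedes the ceiling of $w$, and $w:=v\wedge w$ otherwise.

*The program.* Take a *memory cell* for each input and each gate of $\Phi$, two *work cells* $e,e'$, and a cell $o$ of value 0. The input cells $a_1,\dots,a_m$ initially hold $a$, and all other cells hold 0. We may assume that the outputs are distinct gates $a'_1,\dots,a'_m$. Number the floors and ceilings in this order: memory floors, work ceilings, work floors, memory ceilings, and those of $o$. Then:

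- $\mathrm{press}(o,w)$ clears $w$;
- $\mathrm{press}(e,e')$ performs $e':=e\wedge e'$;
- a press between two memory cells, or between a memory cell and a work cell in either order, performs $v:=v\vee w$.

A value is copied by a clearing followed by an OR. Hence there is a list $U$ of polynomial length that evaluates all gates, and in which no press can change an input cell.

Let $V$ consist, for each $i$, of $\mathrm{press}(a_i,a'_i)$, $\mathrm{press}(o,a_i)$, $\mathrm{press}(a_i,a'_i)$. Read in either direction, $V$ copies the outputs to the inputs. Use the list $UV$. A forward stroke replaces $a$ by $\Phi(a)$, and the following backward stroke preserves the new input values. By Theorem 4, the stroke of $C_k$ ends with the ceiling of $a_1$ basic exactly when the first bit of $\Phi^{2^{k-1}}(a)$ is 1.

*The instance.* Replace the costs of $C_k$ by their initial reduced costs, which are nonnegative. Give $r_k$ supply 1 and add a node $\rho$ of demand 1. Add the arc $(t_k,\rho)$ of cost 0, and a basic arc $(r_k,\rho)$ whose cost exceeds twice the sum of all other costs.

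The only improving arc is $(t_k,\rho)$. As in Theorem 6, the eligible arcs have ratio zero and $\theta_2<\theta_1$, so NEPSA performs the stroke without changing $x$. It then replaces $(r_k,\rho)$ by $(t_k,\rho)$ and stops. The instance can be constructed in polynomial time. □

## 6 Conclusions and future work

The finiteness theorem of [8] extends to degenerate problems with the rule already implemented there. For that rule it cannot be strengthened to a bound polynomial in the number of nodes and the total supply, or even to $O((3/2)^n)$.

We have not determined the exact base when there are several improving arcs. If they have a common head, Theorems 3 and 6 place it between $(2+\sqrt2)^{1/3}$ and 2. Any system of sets with a higher growth rate of legal sets per node would raise the lower bound through Theorem 5. It also remains open whether $\sqrt2$ can be exceeded on non degenerate problems, and how long NEPSA can stall when its arcs are numbered at random.
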